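# Building Small but Approximately Accurate Refinements

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many distinctions between observations an agent must keep for its predictions to stay approximately accurate over $N$ steps. Suppose that observations are memoryless readings of $m$ symbols produced by a system of linear dimension $n$, and that the agent's actions depend only on the features of interest. For fixed $n$, $m$ and error tolerance, we show that polylogarithmically many distinctions in $N$ keep all predictions accurate at all $N$ steps, with high probability. The bound does not depend on the number of observations and needs no assumption about mixing, observability or noise level. We also show that a power of $\log N$ is necessary, so the worst-case cost is $\Theta(\log\log N)$ extra bits per observation. If $m$ is unbounded, or if the actions may react to the added distinctions, polynomially many can be required.

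## 1 Introduction and Preliminaries

An agent with a rich sensor rarely cares about every detail the sensor reports. Talvitie, Wolfe, & Singh (2008) asked which details it may discard if its predictions about some features of interest are to remain exactly correct. Exactness is a severe demand. Two readings that carry slightly different evidence must be kept apart, so often nothing can be discarded. They named approximate accuracy as a critical next step.

The obstacle is that errors accumulate. If merging observations costs a little at each step and the system does not forget its past, the obvious analysis adds these costs over $N$ steps and calls for a number of distinctions polynomial in $N$. We will show that, for systems of fixed linear dimension, two hypotheses (on the sensor and on the policy) bring this down to a power of $\log N$, and that neither can be dropped.

We work with discrete dynamical systems with finite action and observation sets $\mathcal A$ and $\mathcal O$. A *history* $h$ is a past sequence of actions and observations, and a *test* is a future one. The row $p(\cdot|h)$ lists, for each test, the probability of its observations when its actions are taken after $h$. These rows form the system dynamics matrix, whose rank is the *linear dimension* (Singh, James, & Rudary 2004). Logarithms are natural, and $C$ is an absolute constant that may change from line to line.

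### 1.1 Sources and Sensors

A *source* is a dynamical system of linear dimension at most $n$ whose outputs are *symbols* $x\in\{1,\dots,m\}$. A *sensor* turns each symbol, independently, into an observation $o$ with probability $W(o|x)$. The agent sees only the observations.

Every system of finite linear dimension has this form with $m=|\mathcal O|$, but our interest is in small $m$ and arbitrarily large $\mathcal O$. A POMDP with $n$ states has $m\le n$ if its observation depends on the state entered, and $m\le n|\mathcal A|$ if it also depends on the action. A source need not have finitely many hidden states.

The rows of the source's matrix generate a convex cone $\mathcal C$ of dimension at most $n$. The *mass* $|c|$ is the linear function that equals 1 on every row. Shifting columns gives linear maps $M_{a,x}$ with $p(\cdot|h)M_{a,x}=p(ax|h)\,p(\cdot|hax)$, and these preserve $\mathcal C$. If $c_0$ is the initial row, the agent's history $h=a_1o_1\dots a_to_t$ has the vector

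$$c(h)=c_0\prod_{s=1}^t\Big(\sum_x W(o_s|x)M_{a_s,x}\Big). \tag{1}$$

A *question* is a linear function $T$ on the span of $\mathcal C$ with $0\le T(c)\le|c|$ on $\mathcal C$. Its prediction is $p(T|h)=T(c(h))/|c(h)|$. The probability of any future event, under any plan started afresh, is given by a question.

### 1.2 Approximate Accuracy

The features of interest induce a partition $\hat{\mathcal O}$ of $\mathcal O$ into *set observations*. Tests built from these are the *set tests of interest*, $\hat{\mathcal T}$. For a refinement $\hat{\mathcal O}'$ of $\hat{\mathcal O}$, let $H'$ be the *set history* that records the actions of $h$ and the elements of $\hat{\mathcal O}'$ containing its observations. The aggregate model predicts $p(T|H')$, obtained by summing $W$ over set observations in Equation 1. Exact accuracy means that $p(T|h)=p(T|H')$ for all $h$ and all $T\in\hat{\mathcal T}$.

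**Definition 1.** *A refinement is* $(\epsilon,\delta,N)$-accurate *under a policy if, with probability at least $1-\delta$, the successive histories $h_1,\dots,h_N$ satisfy*

$$|p(T|h_t)-p(T|H'_t)|\le\epsilon\qquad\text{for all }t\le N\text{ and }T\in\hat{\mathcal T}. \tag{2}$$

An *$\hat{\mathcal O}$-policy* chooses each action, possibly at random, from the past actions and the past set observations in $\hat{\mathcal O}$. Fixed action sequences and uniformly random exploration are special cases.

**Example:** Let a source hide one bit, flip it at random, and report each flip through a sensor whose errors are much rarer than $1/N$. Any one observation can then reverse the prediction of the bit. At the other extreme, let the bit stay fixed while each observation carries evidence of order $N^{-1/2}$. Rounding likelihoods to a fixed precision can then erase all the evidence. Neither system forgets its past within $N$ steps, and our construction must handle both.

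### 1.3 Main Theorem

**Theorem 1.** *Let $n,N\ge2$ and $0<\epsilon,\delta\le1/2$. For every sensor with $m$ symbols, every partition of interest $\hat{\mathcal O}$ has a refinement with*

$$|\hat{\mathcal O}'|\le|\hat{\mathcal O}|\Big(\frac m\epsilon\Big)^m\Big(n\log\frac{nmN}{\epsilon\delta}\Big)^{Cmn^2}$$

*that is $(\epsilon,\delta,N)$-accurate for every source of linear dimension at most $n$, under every $\hat{\mathcal O}$-policy. Moreover, Equation 2 holds simultaneously for all questions.*

The refinement is computed from the sensor, without knowledge of the dynamics. If a more complex world has an exactly accurate refinement, the theorem can be applied to that aggregate system. The set tests of interest are then predicted at a cost that depends on the aggregate's $n$ and $m$.

The dependence on the horizon is unavoidable, and its exponent must grow.

**Theorem 2.** *For each $r\ge1$ and all sufficiently large $N$, there are a source and sensor with $n=r+1$ and $m=r+3$, a partition with $|\hat{\mathcal O}|=3$, and a fixed action sequence under which every $(1/20,1/2,N)$-accurate refinement has at least $(\frac12\log N)^r$ set observations.*

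Thus, for fixed $n\ge2$, $m\ge4$, $\epsilon\le1/20$ and $\delta\le1/2$, an agent following an $\hat{\mathcal O}$-policy needs $\Theta(\log\log N)$ extra bits per observation in the worst case. The next result shows that both hypotheses matter.

**Theorem 3.** *There is $c>0$ such that the following hold for all sufficiently large $N$, with $|\hat{\mathcal O}|=3$.*

*(a) For some system of linear dimension at most 3 (with no bound on $m$) and some fixed action sequence, every $(1/10,1/2,N)$-accurate refinement has at least $c\sqrt N$ set observations.*

*(b) For some source and sensor with $n=8$ and $m=4$, every refinement $\hat{\mathcal O}'$ with fewer than $c\sqrt{N/\log N}$ set observations fails to be $(1/10,1/2,N)$-accurate under some deterministic $\hat{\mathcal O}'$-policy.*

## 2 Relationship to Quantization and Filtering

Accurate refinements and PSR homomorphisms (Soni & Singh 2007) require equalities, and in general they keep every observation. Since Theorem 1 covers the refinement's own set tests, it also gives the homomorphism criterion approximately, along most trajectories of an $\hat{\mathcal O}$-policy. Hoey & Poupart (2005) take a different route and merge observations that lead to the same plan.

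The loss from quantizing a POMDP's observations is bounded by Kara, Bayraktar, & Yüksel (2024), Demirci, Kara, & Yüksel (2025) and Nixon (2026). Their bounds multiply the resolution of the quantizer by a factor that grows with the horizon, or else use a contraction assumption. They concern the value of feedback control, which Theorem 1 does not address. Chigansky & van Handel (2007) obtain robustness of a filter over unbounded time under a mixing assumption.

The closest results that need no forgetting concern a hidden bit that never changes. Bhatt *et al.* (2021) and Pensia, Jog, & Loh (2022) show that logarithmically many quantization levels retain a constant fraction of the information in a weak observation, and that so many can be needed. Theorem 1 allows arbitrary dynamics of finite linear dimension and preserves the predictions themselves.

Our proof borrows several ideas. Reducing width by random restriction comes from the coin theorem for branching programs (Brody & Verbin 2010; Steinberger 2013). That theorem does not apply here, since a predictive state takes a continuum of values. We measure progress instead by the decay of a determinant, as in work on quantum trajectories (Maassen & Kümmerer 2006; Benoist *et al.* 2019). Our coordinates are barycentric spanners (Awerbuch & Kleinberg 2008), and Lemma 1 is a form of the outlier removal of Dunagan & Vempala (2004).

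## 3 Finding an Approximately Accurate Refinement

With $C_1$ a large absolute constant, set

$$L=C_1\log\frac{nmN}{\epsilon\delta},\qquad \kappa=e^{-L},\qquad D=1000n^3L,$$

$$\gamma=D^{-2n},\qquad J=D^{5n^2},\qquad \eta=\frac{\epsilon}{24nL\sqrt J}.$$

Let $\bar W(o)=\frac1m\sum_xW(o|x)$. We ignore observations with $\bar W(o)=0$, which never occur. The sensor $\tilde W=(1-\kappa)W+\kappa\bar W$ is very close to $W$ and satisfies $\kappa\le\tilde W(o|x)/\bar W(o)\le m$.

### 3.1 Three-Pass Algorithm

The first pass splits each set observation of interest into *cells* according to the $m$ integers

$$j_x=\big\lfloor\gamma^{-1}\log(\tilde W(o|x)/\bar W(o))\big\rfloor.$$

Within a cell, $\tilde W(o|x)=\bar W(o)e^{\gamma j_x}v_x(o)$ for a row vector $v(o)\in[1,e^\gamma]^m$. Stopping here would let the odds of a question drift by a factor of up to $e^{2N\gamma}$. The obvious analysis therefore takes $\gamma$ of order $\epsilon/N$, far smaller than ours.

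The second pass cuts each cell into *pieces* without outliers. For a subset $P$ of a cell, write $q_P=\bar W(\cdot|P)$ and $\Sigma_P=\kappa I+\mathbb E_{q_P}v^\top v$.

**Lemma 1.** *Every nonempty subset $X$ of a cell contains a set $P$ with $\bar W(P)\ge\bar W(X)/2$ and $\|v(o)\Sigma_P^{-1/2}\|_2^2\le4mL$ for all $o\in P$.*

*Proof.* Start with $P=X$ and maintain $\Sigma=\kappa I+\sum_{o\in P}q_X(o)v(o)^\top v(o)$. While some $o\in P$ has $v(o)\Sigma^{-1}v(o)^\top>4mL$, remove it. This multiplies $\det\Sigma$ by

$$1-q_X(o)\,v(o)\Sigma^{-1}v(o)^\top\le e^{-4mLq_X(o)}.$$

The eigenvalues of $\Sigma$ stay in $[e^{-L},e^L]$, so the total weight removed is at most $1/2$. At the end $\Sigma_P-\Sigma$ is positive semidefinite, which gives the bound. □

We apply Lemma 1 to what is left of each cell, up to $\lceil3L\rceil$ times. The final remainder of a cell becomes one set observation. The remainders have total $\bar W$-weight at most $\kappa/m$, so under $\tilde W$ one occurs with probability at most $\kappa$ per step.

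The third pass splits each piece $P$ into *bins*, according to which cube of a grid of side $\eta/\sqrt m$ contains $v(o)\Sigma_P^{-1/2}$. The bins and remainders form $\hat{\mathcal O}'$. Their number is at most

$$|\hat{\mathcal O}|\,(2L/\gamma+2)^m\,(3L+2)\,(4m\sqrt L/\eta+2)^m,$$

which is within the bound of Theorem 1.

### 3.2 Chains and Their Violations

Talvitie, Wolfe, & Singh call it a violation when exchanging one observation in a history changes a prediction. We will add up the squares of these changes.

**Definition 2.** *A* chain *of length $t$ has finite alphabets with positive distributions $q_1,\dots,q_t$, finite-dimensional convex cones $\mathcal C_0=\mathbb R_+,\mathcal C_1,\dots,\mathcal C_t=\mathbb R_+^2$, and linear maps $A_s(y_s)$ sending $\mathcal C_{s-1}$ into $\mathcal C_s$. We write*

$$f(y)=(f_0(y),f_1(y))=A_1(y_1)\cdots A_t(y_t)$$

*and require $g=f_0+f_1>0$. With $q=\prod_s q_s$, the chain's* law *is $\mu\propto qg$ and its* prediction *is $\pi=f_1/g$. Its* width *is the largest dimension of $\mathcal C_1,\dots,\mathcal C_{t-1}$.*

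Write $A\preceq A'$ if $A'-A$ sends its input cone into its output cone. A chain is *$\gamma$-faint* if $A_s(z)\preceq e^\gamma A_s(z')$ for all $s,z,z'$. Let $y^{s\to z}$ be $y$ with coordinate $s$ replaced by $z$, and for any function $u$ put

$$\Gamma_su(y)=\mathbb E_{z\sim q_s}\big(u(y^{s\to z})-u(y)\big)^2,\qquad\Gamma u=\sum_s\Gamma_su.$$

We call $\Gamma\pi$ the *total violation*. Section 4 proves the following bound.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $n,N\ge2$, $L\ge C_0\log(nN)$, $D=1000n^3L$ and $1\le k\le n$. Every $D^{-2k}$-faint chain of length at most $N$ and width at most $k$ satisfies*

$$\mathbb E_\mu\big(D^{-5k^2}\,\Gamma\pi-1\big)_+\le ke^{-L}.$$

We will twice use the fact that any two nonzero vectors $f,\tilde f\in\mathbb R^2_+$ satisfy

$$g\,|\pi-\tilde\pi|=\big|(1-\tilde\pi)(f_1-\tilde f_1)-\tilde\pi(f_0-\tilde f_0)\big|\le\|f-\tilde f\|_1. \tag{3}$$

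### 3.3 Proof of Theorem 1

The questions form a compact set of dimension at most $n$. Choose a basis of questions with the largest absolute determinant. By Cramer's rule, every question is a combination of these with coefficients in $[-1,1]$. It is therefore enough to fix $t\le N$ and one question $T$, and show that its error exceeds $\epsilon/n$ with probability at most $\delta/(nN)$.

Imagine that after step $t$ a bit $U$ is drawn, equal to 1 with the probability that $T$ assigns to the source's current row. The two predictions are the conditional probabilities of $U=1$ given $h_t$ and given $H_t'$. Replacing $W$ by $\tilde W$ changes the law of $(h_t,U)$ by at most $N\kappa$ in total variation. By Equation 3, each prediction changes by at most $2N\kappa$ in expectation. So each changes by more than $\epsilon/(3n)$ with probability at most $6nN\kappa/\epsilon$. We may now use $\tilde W$ and aim for error $\epsilon/(3n)$.

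Except with probability $N\kappa$, no remainder occurs. Condition on the actions and on the pieces $P_1,\dots,P_t$. The probability that an $\hat{\mathcal O}$-policy takes those actions is determined by this information, so it cancels from all conditional probabilities.

Let $\Omega\subseteq\{1,\dots,t\}$ be a set of *open* steps. Let $y_s$ be the observation if $s$ is open, and its bin otherwise. Let $q_s$ be the law of $y_s$ under $q_{P_s}$, and for a bin $Z$ let $v(Z)$ be the $\bar W$-weighted mean of $v$ over $Z$. Put

$$A_s(y_s)=\sum_xe^{\gamma j_x}v_x(y_s)M_{a_s,x},$$

where the $j_x$ are those of the cell containing $P_s$. Absorb $c_0$ into the first map and $c\mapsto(|c|-T(c),T(c))$ into the last. This is a $\gamma$-faint chain of width at most $n$. By Equation 1, its law is the conditional law of $y$ and its prediction is $\pi_\Omega=\Pr(U=1|y)$. Theorem 4 gives

$$\Pr(\Gamma\pi_\Omega>2J)\le ne^{-L}\qquad\text{for each fixed }\Omega. \tag{4}$$

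**Lemma 2.** *Opening a step $s\notin\Omega$ changes the prediction by at most $2\eta\sqrt{\Gamma_s\pi_\Omega(y)+\kappa}$.*

*Proof.* Hold the other steps fixed. As a function of $v=v(y_s)$, the prediction is $v\alpha/v\beta$ for columns $0\le\alpha\le\beta$ with $\sum_x\beta_x=1$. Thus $1\le v\beta\le e^\gamma$. Let $Z$ be the current bin and $\omega=\alpha-\pi_\Omega(y)\beta$. Then $v(Z)\omega=0$ and $\|\omega\|_2\le1$. Substituting any vector $v$ for $v(Z)$ changes the prediction by $v\omega/v\beta$.

Let $\varsigma^2=\omega^\top\Sigma_{P_s}\omega$. By the third pass, $|(v(o)-v(Z'))\omega|\le\eta\varsigma$ whenever $o$ lies in the bin $Z'$. Drawing $o$ from $q_{P_s}$, with $Z'$ its bin, we get

$$\varsigma^2=\mathbb E(v(Z')\omega)^2+\mathbb E\big((v(o)-v(Z'))\omega\big)^2+\kappa\|\omega\|_2^2\le2\Gamma_s\pi_\Omega(y)+\eta^2\varsigma^2+\kappa.$$

Hence $\varsigma^2\le4(\Gamma_s\pi_\Omega(y)+\kappa)$. Revealing $o\in Z$ changes the prediction by at most $|v(o)\omega|\le\eta\varsigma$. □

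Now open the steps in a uniformly random order, independent of everything else. The predictions form a martingale from $p(T|H_t')$ to $p(T|h_t)$. Stop it if $\Gamma\pi_\Omega$ exceeds $2J$. By Equation 4, it stops early with probability at most $Nne^{-L}$.

By Lemma 2, each increment of the stopped martingale is at most $b=4\eta\sqrt J$ in size. When $j$ steps remain closed, the next increment has conditional variance at most $b^2/j$. Let $X$ be the total change. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{\pm X/b}\le\exp\Big(\sum_{j\le N}1/j\Big)\le e^L.$$

So $|X|$ exceeds $2Lb=\epsilon/(3n)$ with probability at most $2e^{-L}$. The failure probabilities add up to at most $CnNe^{-L}/\epsilon$, which is below $\delta/(nN)$ when $C_1$ is large. □

### 3.4 Deciding When to Stop

Accuracy at all times at once has a consequence for sequential decisions. Suppose the actions are fixed in advance. The agent must stop at some $t\le N$ and choose a question from a finite list, which may depend on $t$. Its payoff is the true prediction of that question.

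**Corollary 1.** *In this problem, under the hypotheses of Theorem 1, an agent that sees only $\hat{\mathcal O}'$ can come within $4\epsilon+\delta$ of the best expected payoff available with primitive observations.*

*Proof.* Let $r_t(h)$ be the best immediate payoff and $V_t(h)$ the optimal value with primitive observations. Each is a maximum of predictions over a fixed family of questions. Define $r_t(H')$ and $V_t(H')$ by the same maxima. Stop at the first time $\tau$ with $r_\tau(H'_\tau)\ge V_\tau(H'_\tau)-2\epsilon$, and choose the best question for $H'_\tau$.

Let $\tau^*$ be the first time with $r_t(h_t)=V_t(h_t)$. When Equation 2 holds for all questions, $\tau\le\tau^*$ and the payoff is at least $V_\tau(h_\tau)-4\epsilon$. Since $V_t(h_t)$ is a martingale up to $\tau^*$, optional stopping at $\min(\tau,\tau^*)$ gives the result. □

## 4 Bounding Total Violation

We prove Theorem 4 by induction on $k$. If $k=1$, the prediction depends only on the last coordinate, so $\Gamma\pi\le1$. From now on $k\ge2$ and $\gamma=D^{-2k}$. By the choice of $C_0$, both $L$ and $D$ exceed any absolute constant we need.

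We will cut time into blocks that each carry a fixed amount of evidence. This amount is enough to destroy one dimension, yet small enough that the block's distribution can be compared with a product distribution. Alternate blocks will be used for these two purposes.

### 4.1 Coordinates and Blocks

Scale the chain so that $\mathbb E_qg=1$, and define the mass of $c\in\mathcal C_s$ as $\mathbb E_q\,cA_{s+1}\cdots A_t\mathbf 1$. Identify vectors that give the same output for all $y_{s+1},\dots,y_t$, close each cone, and restrict to its span. These operations preserve $f$ and faintness. Every nonzero vector in a cone now has positive mass, and those of mass 1, which we call *states*, form a compact set.

In each cone choose a basis of states $e_1,e_2,\dots$ with the largest absolute determinant. It has at most $k$ elements. In these coordinates:

- the mass of $c$ is $c\mathbf 1$, and the cone contains all nonnegative vectors;
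- every $c$ in the cone has $|c_i|\le c\mathbf 1$, by Cramer's rule;
- a square matrix with rows in the cone has absolute determinant at most the product of the row masses.

Let $\bar e$ be the average of a cone's basis. Between any two cones, or from a cone to itself, let $R$ be the map $c\mapsto(c\mathbf 1)\bar e$.

Next, multiply $q_s(z)$ by $e_1A_s(z)\mathbf 1$ and divide $A_s(z)$ by the same number. This leaves $\mu$, $\pi$ and masses unchanged. It changes $\Gamma\pi$ by a factor of at most 2, and the chain is now $2\gamma$-faint with $e_1A_s(z)\mathbf 1=1$. Define the *evidence* of step $s$ as

$$\tau_s=\max_{\text{states }c}\mathbb E_{q_s}(cA_s\mathbf 1-1)^2\le1.$$

Cut the steps into consecutive blocks, finishing a block as soon as its evidence totals at least $D/5$. The last block may be unfinished. Let $A_B(y_B)$ be the product of the maps in block $B$, and let $\theta=e^{-10L}$.

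A *substitute* for $A_B$ is a family $\tilde A_B(y_B)$, each member of which is $\succeq$ a positive multiple of $R$, such that

$$\mathbb E_q\|c(A_B-\tilde A_B)\|_1\le Cn^2\theta\qquad\text{for every state }c.$$

### 4.2 Two Substitutes

**Lemma 3.** *A finished block has a substitute whose members have rank at most $k-1$.*

*Proof.* Let $\sigma(y_B)$ be the operator-norm distance from $A_B(y_B)$ to the matrices of rank at most $k-1$. We first show that $\mathbb E_q\sigma\le\theta^4$. If any cone the block meets has dimension below $k$, then $\sigma=0$. Otherwise $\sigma\le|\det A_B|^{1/k}$.

For one step, put $p_i=e_iA_s\mathbf 1$. Each $p_i$ has mean 1, and $p_1=1$. A state $c$ has $cA_s\mathbf 1-1=\sum_ic_i(p_i-1)$, so some $j\ne1$ has $\mathbb E(p_j-1)^2\ge\tau_s/k^2$. Apply the arithmetic-geometric mean inequality to $\sqrt{p_j}$, $\sqrt{p_j}$ and the $p_i$ with $i\ne1,j$:

$$\mathbb E|\det A_s|^{1/k}\le\mathbb E\prod_ip_i^{1/k}\le1-\frac{\mathbb E(\sqrt{p_j}-1)^2}k\le1-\frac{\tau_s}{5k^3}.$$

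The last inequality uses $p_j\le e^{2\gamma}$. The steps are independent under $q$, so $\mathbb E_q\sigma\le e^{-D/(25k^3)}\le\theta^4$.

Now fix $y_B$. Let $A=A_B(y_B)$, let $A'$ be its best approximation of rank at most $k-1$, and let $p=\bar eA\mathbf 1$. Then $p>0$, $\mathbb E_qp=1$, and $cA\mathbf 1\le kp$ for each state $c$.

If $\sigma>\theta^3p$, take $\tilde A=pR$. The error at any state is at most $2k^2p\le2k^2\sigma/\theta^3$.

Otherwise take $\tilde A=(I+\theta R)A'(I+\theta R)$, and compare it with $A''=(I+\theta R)A(I+\theta R)$. We have $A''\succeq A+\theta^2pR$, and $c(A''-A)$ has mass at most $2k\theta p$. Each coordinate of $c(\tilde A-A'')$ is at most $4k\sigma\le\theta^2p/(2k)$ in size, while each coordinate of $cR$ is at least $1/k$. Hence $\tilde A\succeq\frac12\theta^2pR$, and the error is at most $3k^2\theta p$. Taking expectations completes the proof. □

Let $\nu_\lambda(y)$ be the law obtained by redrawing each coordinate of $y$ from $q_s$, independently with probability $\lambda$. Define $(S\phi)(y)=\mathbb E_{z\sim\nu_{1/2}(y)}\phi(z)$. A *context* for a block is a pair $(c,\beta)$, where $c$ is a state at its start and $\beta$ is a column that is nonnegative on its final cone, with $\bar e\beta=1$.

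**Lemma 4.** *Every block has a substitute of the form $S\hat A$, where the entries of $\hat A$ are at most $e^{2D}$ in size. For every context, $c\hat A(z)\beta$ lies in $[e^{-D},e^{2D}]$ and changes by a factor of at most $e^{20\gamma}$ when one coordinate of $z$ changes.*

*Proof.* Let $\bar A_s=\mathbb E_{q_s}A_s$ and $A_s^+=2A_s-\bar A_s$. Faintness gives $e^{-5\gamma}\bar A_s\preceq A_s^+\preceq e^{5\gamma}\bar A_s$. The product $A_B^+$ of these maps satisfies $SA_B^+=A_B$.

Put $w(z)=\bar eA_B^+(z)\mathbf 1$. Every $c$ in the cone has $\mathbb E(cA_s^+\mathbf 1)^2\le(1+4\tau_s)(c\mathbf 1)^2$, so $\mathbb E_qw^2\le e^{4D/5+4}$. Define

$$\hat A=\min(1,e^D/w)\,A_B^++e^{-D}R.$$

Since $S$ is an averaging operator that preserves $q$, the error at any state is at most

$$k^2\,\mathbb E_q[w;\,w>e^D]+e^{-D}\le k^2e^{4-D/5}+e^{-D}\le Cn^2\theta.$$

The upper bounds follow from $cA_B^+\mathbf 1\le kw$ and $\sum_i\beta_i\le k$, and the lower bound from $cR\beta=1$. Changing one coordinate changes each of $A^+_B$ and $w$ by a factor of at most $e^{10\gamma}$. □

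Appendix A proves two properties of such functions.

**Lemma 5.** *Let $D$ exceed an absolute constant, let $\gamma\le D^{-2}$, and let $q$ be a product distribution on at most $e^D$ coordinates. Suppose $\phi$ takes values in $[e^{-D},e^{2D}]$ and changes by a factor of at most $e^{20\gamma}$ when one coordinate changes.*

*(a) If $\lambda\le\gamma^2$, $y\sim q$ and $y'\sim\nu_\lambda(y)$, then for all $x>0$,*

$$\Pr\big(|\log S\phi(y')-\log S\phi(y)|>20\gamma x\big)\le2e^{CD-x}.$$

*(b) If $0\le\psi\le\phi$ and $\pi=S\psi/S\phi$, there is $\xi\ge0$ with $\mathbb E_q\xi\le e^{-4D}$ such that, for all $y$,*

$$\Gamma\pi(y)\le CD^4\gamma^{-2}\Big(\mathbb E\big(\pi(y')-\pi(y)\big)^2+\xi(y)\Big),$$

*where $\lambda$ is uniform on $[0,\gamma^2]$ and $y'\sim\nu_\lambda(y)$.*

### 4.3 Reducing the Width

Call either the odd-numbered or the even-numbered blocks *live*, and let $\Gamma^{\rm live}$ be the sum of $\Gamma_s$ over live steps. We will show that, for either choice,

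$$\mathbb E_\mu\big(4D^{-5k^2}\Gamma^{\rm live}\pi-1\big)_+\le ke^{-L}. \tag{5}$$

The original total violation is at most the average of $4\Gamma^{\rm live}\pi$ over the two choices, so Theorem 4 follows by convexity. We may assume that some block is live.

**Substituting.** Apply Lemma 4 to each live block and Lemma 3 to each block that lies between two live ones. Let $\tilde f,\tilde\pi,\tilde\mu$ be the resulting output, prediction and law.

Make these replacements from left to right. At each replacement, the vector entering the block has expected mass at most $(1+Cn^2\theta)^N\le2$. The unchanged maps after the block do not increase expected $\ell_1$ norm, because basis vectors have mass 1. Therefore $\mathbb E_q\|f-\tilde f\|_1\le CNn^2\theta$.

This bounds the total variation between $\mu$ and $\tilde\mu$, up to a constant. By Equation 3 it bounds $\mathbb E_\mu|\pi-\tilde\pi|$, and by faintness the same holds up to a constant at $y^{s\to z}$. Since $\Gamma^{\rm live}\le N$, passing to $\tilde\pi$ and $\tilde\mu$ changes the left side of Equation 5 by at most $CN^2n^2\theta$.

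**Restricting.** Fix all coordinates outside a live block $B$. The maps before and after $B$ are positive multiples of a context, so $\tilde\pi$ has the form in Lemma 5(b). Also, the conditional density of $y_B$ under $\tilde\mu$, relative to $q$, is at most $e^{3D}$.

Draw $\lambda$ uniformly from $[0,\gamma^2]$, and put each live step into a set $F$ independently with probability $\lambda$. Define

$$\Gamma_F(y)=\sum_{B\text{ live}}\mathbb E_{z\sim q}\big(\tilde\pi(y^{F\cap B\to z})-\tilde\pi(y)\big)^2.$$

Summing Lemma 5(b) over live blocks gives

$$\Gamma^{\rm live}\tilde\pi\le CD^{4k+4}\big(\mathbb E_F\Gamma_F+\xi\big),\qquad\mathbb E_{\tilde\mu}\xi\le Ne^{-D}. \tag{6}$$

**Recovering faintness.** Put $\gamma'=D^2\gamma=D^{-2(k-1)}$. Call $y_B$ and $y_B'$ *close* if $\tilde A_B(y_B)\preceq e^{\gamma'/2}\tilde A_B(y'_B)$ and conversely. The cones are closed, so this holds exactly when the two values of $\log c\tilde A_B\beta$ differ by at most $\gamma'/2$ in every context.

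Contexts have at most $2k$ coordinates, each at most $k$ in size. So they have an $e^{-5D}$-net, in the maximum norm, with at most $e^{12nD}$ elements. By the bounds in Lemma 4, moving to the nearest element changes $\log c\tilde A_B\beta$ by at most $2k^3e^{-2D}\le\gamma$. Apply Lemma 5(a) to each element with $x=D^2/80$. We find that $y_B\sim q$ and $y_B'\sim\nu_\lambda(y_B)$ fail to be close with probability at most

$$2e^{12nD+CD-D^2/80}\le e^{-5D}.$$

Given $F$ and the coordinates outside $F$, call a value of $y_{F\cap B}$ *good* if it is close to values of total $q$-weight more than $1/2$. Any two good values are close to a common third, so their maps are within a factor $e^{\gamma'}$ of each other. Averaging over $F$, the actual value is not good with $q$-probability at most $2e^{-5D}$, and hence with $\tilde\mu$-probability at most $2e^{-2D}$. The same bound holds for a value redrawn from $q$.

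**Applying the induction hypothesis.** Condition on $F$, on the coordinates outside $F$, and on every live block having a good value. What remains is a chain with one step for each live block. Its alphabets are the good values, with $q$ conditioned on them. Its maps are the $\tilde A_B$, each followed by the fixed map of the next block if there is one. A leading block that is not live is absorbed into the first step.

For its intermediate cones we take the images of the old cones under the fixed maps from Lemma 3. These have dimension at most $k-1$. The chain is $\gamma'$-faint, its law is the conditioned $\tilde\mu$, and its prediction is $\tilde\pi$. Its total violation is at least $\Gamma_F$ minus the total $q$-weight of values that are not good. Since $\Gamma_F\le N$, the induction hypothesis gives

$$\mathbb E_{\tilde\mu}\mathbb E_F\big(D^{-5(k-1)^2}\Gamma_F-1\big)_+\le(k-1)e^{-L}+CN^2e^{-2D}.$$

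For $k\ge2$ we have $4CD^{4k+4-5k^2}\le D^{-5(k-1)^2}$. By Equation 6 and Jensen's inequality, the left side of Equation 5 is at most

$$(k-1)e^{-L}+CN^2e^{-2D}+Ne^{-D}+CN^2n^2\theta\le ke^{-L}.$$

This proves Theorem 4, and with it Theorem 1. □

## 5 Lower Bounds

In each construction, $\hat{\mathcal O}$ distinguishes two observations, *yes* and *no*, and merges the rest. The test of interest takes the action *ask* and observes *yes*. An action emits *no* unless we say otherwise.

### 5.1 The Dependence on the Horizon

*Proof of Theorem 2.* Let $M=\lceil\frac12\log N\rceil$ and $\rho=4^{-M}M^{-r}$. The hidden states are $0,\dots,r$, and the actions are as follows.

- *set*$_i$ moves to state $i$.
- *fade* moves to state 0 with probability $3/4$ and otherwise stays.
- *ask* emits *yes* exactly when the state is not 0.
- *look* emits each vector $o\in\{1,\dots,M\}^r$ with probability $\rho$ in state 0 and $\rho4^{o_i}$ in state $i$. The remaining probability goes to a blank observation.

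There are $r+3$ distinct observation laws. Round $(i,j)$ consists of *set*$_i$, then $j$ fades, then *look*. We run each of the $rM$ rounds $1/\rho$ times, which takes at most $N$ steps when $N$ is large.

If round $(i,o_i)$ produces $o$, the odds of *yes* are $4^{o_i}/(4^{o_i}-1)$, so the prediction lies in $(1/2,4/7]$. If $o$ belongs to the set observation $Z$, the aggregate odds are $\ell_i(Z)/(4^{o_i}-1)$, where $\ell_i(Z)$ is the likelihood ratio of $Z$ between states $i$ and 0. An error of at most $1/20$ forces $4^{o_i}/2<\ell_i(Z)<2\cdot4^{o_i}$.

If two distinct vectors share a set observation, this condition fails for one of them, say $o$, at some coordinate $i$. Each run of round $(i,o_i)$ independently produces $o$ with probability at least $\rho$. So an error occurs with probability at least $1-1/e>1/2$. All $M^r$ vectors must therefore be distinguished. □

### 5.2 The Two Hypotheses

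*Proof of Theorem 3(a).* The state is a complex number $\omega$ of modulus 1, initially 1. The action *turn* emits a uniformly random $N$th root of unity $o$ and multiplies $\omega$ by it. The action *ask* emits *yes* with probability $(1+\operatorname{Re}\omega)/2$ and resets $\omega$ to 1. Predictions are affine in $(\operatorname{Re}\omega,\operatorname{Im}\omega)$, so the linear dimension is at most 3. The agent turns $N$ times.

Suppose a refinement has $K\le\sqrt N/20$ set observations, and let $\bar o$ be the mean of the one containing $o$. Any $K$ discs of radius $1/(4K)$ cover at most half of the roots. Hence

$$\mathbb E|\bar o|^2=1-\mathbb E|o-\bar o|^2\le1-\frac1{32K^2}.$$

The aggregate estimate of $\omega$ is $\prod_s\bar o_s$. Its mean square modulus is at most $e^{-12.5}$, so its modulus exceeds $1/10$ with probability below $0.001$. But $|\operatorname{Re}\omega|\ge1/2$ with probability above $0.6$. The error is thus at least $1/5$ with probability above $1/2$. □

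*Proof of Theorem 3(b).* The state consists of three bits $(b,x_0,x_1)$, where $b$ is uniform and never changes. The actions are as follows.

- *draw* makes $x_0$ uniform and sets $x_1=0$. It emits each $u\in\{(j-\frac12)/N:1\le j\le N\}$ with probability $2u/N$ if $x_0=1$, and $2(1-u)/N$ otherwise.
- *load*$_d$, for $d\in\{0,1\}$, sets $x_1=d$ with probability $1/2$.
- *show* emits *yes* exactly when $x_b=1$.
- *ask* emits *yes* exactly when $b=1$.

There are four observation laws. After a draw, $u$ is uniform and $\Pr(x_0=1|u)=u$.

Let $\ell=\lceil\log_2N\rceil+5$. With $\ell$ loads, the agent can make $\Pr(x_1=1)$ any multiple $v$ of $2^{-\ell}$ in $[0,1)$. The policy runs $k=\lfloor N/(\ell+2)\rfloor$ rounds. In each it draws, sees a set observation $Z$, loads a value $v$ within $2^{-\ell}$ of $\mathbb E[u|Z]$, and shows.

The laws of the set history under $b=0$ and $b=1$ are within $k2^{-\ell}\le1/32$ in total variation. So the aggregate prediction $p'$ of *yes* has $\mathbb E|p'-1/2|\le1/64$.

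Suppose there are $K\le\sqrt k/40$ set observations. Any $K$ intervals of radius $1/(8K)$ cover at most half the values of $u$, so $\mathbb E(u-v)^2\ge1/(128K^2)$. The Bhattacharyya coefficient between the two laws of a primitive round is

$$\mathbb E\Big[\sqrt{uv}+\sqrt{(1-u)(1-v)}\Big]\le1-\tfrac12\mathbb E(u-v)^2.$$

Rounds are independent given $b$, so the true prediction $p$ has $\mathbb E\min(p,1-p)\le\frac12e^{-k/(256K^2)}<0.001$. By Markov's inequality, with probability above $1/2$ we have both $|p'-1/2|\le1/8$ and $\min(p,1-p)\le1/8$. The error is then at least $1/4$. □

## 6 Conclusions

When a system of fixed linear dimension is seen through a sensor with a fixed number of symbols, and the agent acts on the features of interest, approximate accuracy over $N$ steps costs $\Theta(\log\log N)$ extra bits per observation in the worst case. The system need not forget its past. Without the bound on symbols, or when actions react to the refinement, the cost can be $\Omega(\log N)$ bits.

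Our result bounds the number of set observations, and it does not lower the linear dimension of the aggregate system. It assumes that the sensor is known, and its constants are far from practical. The best exponent of $\log N$ lies between $\min(n-1,m-3)$ and $Cmn^2$. Finally, the policy in Theorem 3(b) is designed to hide information from itself. We do not know whether polylogarithmically many distinctions preserve the *optimal value* under general feedback, as Corollary 1 shows they do for stopping.

## A Proof of Lemma 5

Write $g=S\phi$, $u=\log g$ and $b=20\gamma\le1$. Changing one coordinate changes $u$ by at most $b$.

**A gradient bound.** We first show that $\Gamma u\le CD$ everywhere, following the entropy argument of Impagliazzo, Moore, & Russell (2014). Fix $y$. Let $\nu=\nu_{1/2}(y)$, with marginals $\nu_s=\frac12\delta_{y_s}+\frac12q_s$, and let $\nu'=\phi\nu/g(y)$. Then $\mathrm{KL}(\nu'\|\nu)\le3D$. Because $\nu$ is a product, $\sum_s\mathrm{KL}(\nu'_s\|\nu_s)\le3D$.

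The ratio $r_s=\nu_s'/\nu_s$ lies in $[e^{-1},e]$, so $\sum_s\mathbb E_{\nu_s}(r_s-1)^2\le CD$. Also

$$\frac{g(y^{s\to z})}{g(y)}=1+\frac{r_s(z)-r_s(y_s)}2,\qquad\mathbb E_{z\sim q_s}\big(r_s(z)-r_s(y_s)\big)^2\le4\,\mathbb E_{\nu_s}(r_s-1)^2.$$

Since $|\log x|\le e|x-1|$ for $x\ge e^{-1}$, the bound follows.

**Part (a).** We use the forward-backward decomposition of Lyons & Zheng (1988). Start at $Y_0\sim q$ and redraw each coordinate at rate 1 until time $\varrho=-\log(1-\lambda)\le b^2$. Then $(Y_0,Y_\varrho)$ has the law of $(y,y')$. If $\mathcal L$ is the generator and $\vartheta=\pm1/b$, then

$$e^{-\vartheta u}\mathcal Le^{\vartheta u}\le\vartheta\mathcal Lu+\vartheta^2\Gamma u.$$

The exponential martingale of the process therefore gives $\mathbb Ee^{\pm M/b}\le e^{CD}$, where

$$M=u(Y_\varrho)-u(Y_0)-\int_0^\varrho\mathcal Lu(Y_t)\,dt.$$

The process is stationary and reversible, so the same quantity $\hat M$ for the reversed path obeys the same bound. Now $u(Y_\varrho)-u(Y_0)=(M-\hat M)/2$. The Cauchy–Schwarz and Markov inequalities give (a).

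**Part (b).** Every function on a product space is a sum of orthogonal components indexed by sets of coordinates, and $S$ multiplies the component of a set of size $j$ by $2^{-j}$ (O'Donnell 2014, Chapter 8). Let $d=\lceil10D\rceil$. We can write $S\psi=p_1+r_1$ and $g=p_2+r_2$, where each $p_i$ is a sum of functions of at most $d$ coordinates and

$$\mathbb E_qr_i^2\le4^{-d}e^{4D}\le e^{-9D}.$$

Fix $y$, and put $p=p_1-\pi(y)p_2$ and $r=r_1-\pi(y)r_2$. Their sum is $\Delta=g\cdot(\pi-\pi(y))$, which vanishes at $y$. Hence $\Gamma\pi(y)\le e^2\,\Gamma\Delta(y)/g(y)^2$.

The function $Q(\lambda)=\mathbb E_{y'\sim\nu_\lambda(y)}(p(y')-p(y))^2$ is a polynomial of degree at most $2d$. It is nonnegative on $[0,1]$, and $Q'(0)=\Gamma p(y)$. A. A. Markov's inequality states that a polynomial of degree $j$ on an interval of length $\Lambda$ has $\max|Q'|\le2j^2\Lambda^{-1}\max|Q|$. Take the interval $[0,\gamma^2]$. The inequality bounds $Q'(0)$ in terms of $\max Q$. It also shows that $Q$ is at least half its maximum on a fraction $1/(16d^2)$ of the interval. Together these give

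$$\Gamma p(y)\le256\,d^4\gamma^{-2}\,\mathbb E_\lambda Q(\lambda).$$

Substituting $p=\Delta-r$, we obtain

$$\Gamma\Delta(y)\le CD^4\gamma^{-2}\Big(\mathbb E\Delta(y')^2+\mathbb E\big(r(y')-r(y)\big)^2+\Gamma r(y)\Big).$$

If $g(y')\le2g(y)$ then $\Delta(y')^2\le4g(y)^2(\pi(y')-\pi(y))^2$, and in any case $\Delta(y')^2\le e^{4D}$. So the inequality in (b) holds with

$$\xi(y)=e^{6D}\Pr\big(g(y')>2g(y)\,\big|\,y\big)+e^{2D}\Big(\mathbb E\big(r(y')-r(y)\big)^2+\Gamma r(y)\Big).$$

By (a) and $\gamma\le D^{-2}$, the probability has mean at most $e^{-20D}$ under $q$. For the second term, $|r|\le|r_1|+|r_2|$, and each of $y$, $y'$ and $y^{s\to z}$ has law $q$. There are at most $e^D$ coordinates, so that term has mean at most $Ce^{-6D}$. Thus $\mathbb E_q\xi\le e^{-4D}$. □
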